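# A SHORT PROOF OF THE EXACT BREGMAN PROJECTION ONTO THE CLIPPED $\ell_{\infty,1}$ BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that sorting and one scalar equation suffice to compute the Bregman projection onto an $\ell_{\infty,1}$ ball intersected with a box, a result of Anonymous (2027). The original argument derives the structure of an unknown minimizer, reformulates the problem twice, and analyzes a nonsmooth KKT system. We check the output of the algorithm directly. One chain of inequalities proves that it is optimal, and the derivative test in one variable justifies the search. The argument needs neither symmetry nor differentiability of the costs, and it yields the accompanying resource-allocation theorem as a special case. We also correct the original pseudocode, which as printed fails on one-dimensional inputs.

## 1 INTRODUCTION

Each step of Mirror Descent ends with a Bregman projection (Beck & Teboulle, 2003). For group-sparse adversarial attacks, Anonymous (2027), hereafter *the source*, uses the feasible set

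$$\mathcal C=\Big\{x\in\mathbb R^d:\ \sum_{j=1}^k\max_{i\in I_j}|x_i|\le D,\quad -l_i\le x_i\le u_i\ \ \forall i\Big\},$$

where $I_1,\dots,I_k$ partition the coordinates, $l,u\in\mathbb R^d_{\ge0}$ and $D>0$. For a symmetric, strictly convex potential $\phi$ with $\phi(0)=0$, projecting $z\in\mathbb R^d$ means solving

$$\min_{x\in\mathcal C}\ \sum_{i=1}^d\big(\phi(x_i)-\phi'(z_i)x_i\big).\tag{1}$$

The main result of the source, its Proposition 3.1, is that a breakpoint search solves (1) exactly. Its proof rests on a structural lemma about the minimizer and on a separate theorem about nonsmooth resource allocation, its Theorem D.1.

Neither is needed. The search chooses a price $\lambda$ for the budget and clips each group at a level that is optimal at that price. We compare the resulting point with an arbitrary feasible point. To analyze the search, we ask which prices produce a given level. The answer is an explicit interval, whether or not the cost has a kink there.

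This paper contributes:

- A self-contained proof of the projection theorem from two elementary lemmas.
- One statement that contains both Proposition 3.1 and Theorem D.1 of the source.
- Corrections to the printed pseudocode, with examples showing why they are needed. They place no restriction on the input.

Section 2 discusses earlier proofs. Section 3 states the algorithm and the result, Section 4 compares the arguments, and Section 5 concludes. Appendix A has the complete proofs and Appendix B lists the corrections.

## 2 RELATED WORK

Euclidean projection onto an $\ell_1$ ball with box constraints was treated by Das Gupta et al. (2010) and Croce & Hein (2021). For groups without a box, Quattoni et al. (2009) derived a sorting algorithm from the KKT conditions, and Sra (2012) used duality to obtain a scalar equation. The shortest proof we know for that case is due to Condat (2026, Lemma 1 and Proposition 1). He also verifies a candidate directly, using Hölder's inequality and the variational characterization of Euclidean projections. For groups, a box and a general potential together, the only earlier proof we know is the source's.

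Breakpoint searches are classical in resource allocation (Patriksson, 2008; Patriksson & Strömberg, 2015). Everett (1963) observed that a Lagrangian minimizer is optimal for the budget it consumes, with no differentiability assumption. Our Lemma 3.2 uses this idea and writes it out in full.

The algorithm and the block costs $\Phi_j$ below are due to the source. So is a version of our inequality (6), stated there for a tightened feasible set. We observe that, once the group maximum is used as the level, the inequality holds on all of $\mathcal C$. This removes the structural lemma and both reformulations.

## 3 ALGORITHMIC FRAMEWORK

Put $(\sigma_i,c_i)=(1,u_i)$ if $z_i\ge0$, and $(\sigma_i,c_i)=(-1,l_i)$ otherwise. We allow a slightly more general objective than (1).

**Assumption 1.** *The objective is $F(x)=\sum_{i=1}^d f_i(\sigma_ix_i)$, where each $f_i:\mathbb R\to\mathbb R$ is strictly convex and attains its minimum at $|z_i|$.*

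Problem (1) is the case $f_i(t)=\phi(\sigma_it)-\phi'(z_i)\sigma_it$. For symmetric $\phi$ this equals $\phi(t)-\phi'(|z_i|)t$.

### 3.1 Exact Bregman Projection

Let $v_i=\min\{|z_i|,c_i\}$ and $m_j=\max_{i\in I_j}v_i$, and choose $i_j\in I_j$ with $v_{i_j}=m_j$. The block cost of group $j$ is

$$\Phi_j(t)=f_{i_j}(t)+\sum_{i\in I_j\setminus\{i_j\}}f_i(\min\{v_i,t\}).$$

In particular,

$$\Phi_j(t)=\sum_{i\in I_j}f_i(\min\{v_i,t\})\qquad\text{for }0\le t\le m_j.\tag{2}$$

Since $f_i$ decreases up to $v_i$, the function $f_i(\min\{v_i,t\})$ is convex, nonincreasing, and constant for $t\ge v_i$. Hence $\Phi_j$ is strictly convex, with its minimum at $|z_{i_j}|\ge m_j$. We write $\Phi'_{j,-}$ and $\Phi'_{j,+}$ for its left and right derivatives.

The minimizer of $\Phi_j(t)+\lambda t$ over $\mathbb R$, which the source denotes by $\nabla\Phi_j^*(-\lambda)$, is

$$p_j(\lambda)=\sup\{t:\Phi'_{j,+}(t)<-\lambda\}.$$

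This expression is nonincreasing in $\lambda$, and it is $\pm\infty$ when there is no minimizer. For $\lambda\ge0$, define the level of group $j$, the budget used, and the candidate point by

$$t_j(\lambda)=\max\{\min\{p_j(\lambda),c_{i_j}\},0\},\qquad S(\lambda)=\sum_{j=1}^kt_j(\lambda),$$

$$x_i(\lambda)=\sigma_i\min\{v_i,t_j(\lambda)\}\quad(i\in I_j).$$

Since $p_j(\lambda)\le p_j(0)=|z_{i_j}|$, the cap $c_{i_j}$ can be replaced by $m_j$. Therefore

$$t_j(\lambda)=\operatorname*{arg\,min}_{0\le t\le m_j}\ \big(\Phi_j(t)+\lambda t\big).\tag{3}$$

Algorithm 1 is the source's algorithm with the corrections of Appendix B. For problem (1), take equality in line 1. Larger sets $C_j$ are used only in Section 3.3.

---

**Algorithm 1** Breakpoint search on $\mathcal C$

1. For each $j$, take a finite set $C_j\supseteq\{0\}\cup\{v_i:i\in I_j\}$.
2. Let $\mathcal G$ consist of $0$ and the nonnegative numbers among $-\Phi'_{j,\pm}(s)$, for all $j$ and $s\in C_j$. Sort $\mathcal G$.
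3. Let $g$ be the smallest element of $\mathcal G$ with $S(g)\le D$.
4. If $g=0$ or $S(g)=D$, **return** $x(g)$.
5. Let $g^-$ be the predecessor of $g$ in $\mathcal G$. Set $\mu=(g^-+g)/2$, $J=\{j:t_j(\mu)\notin C_j\}$ and $\Psi=\sum_{j\in J}p_j$.
6. Find $\lambda\in(g^-,g)$ with $\Psi(\lambda)=D-\sum_{j\notin J}t_j(\mu)$, and **return** $x(\lambda)$.

---

**Proposition 3.1.** *Let $z\in\mathbb R^d$, $l,u\in\mathbb R^d_{\ge0}$, $D>0$ and the partition be arbitrary. Under Assumption 1, Algorithm 1 is well defined and returns the unique minimizer of $F$ over $\mathcal C$. In particular, it solves (1).*

*If each $f_i$ with $i\in I_j$ is differentiable outside $C_j$, then the equation in line 6 has exactly one real solution, so that line may be written with $\Psi^{-1}$.*

#### PROOF SKETCH

The first lemma says which prices give the answer.

**Lemma 3.2.** *Let $\lambda\ge0$ and $S(\lambda)\le D$, with equality if $\lambda>0$. Then $x(\lambda)$ minimizes $F$ over $\mathcal C$.*

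Every feasible point costs at least $\sum_j\Phi_j(s_j)$ for some levels $s_j\in[0,m_j]$ with sum at most $D$. By (3), no such levels do better than the $t_j(\lambda)$.

The second lemma shows that the algorithm finds such a price.

**Lemma 3.3.** *The function $S$ is continuous on $[0,\infty)$, and $S(\max\mathcal G)=0$. For consecutive $g^-<g$ in $\mathcal G$, with $\mu,J,\Psi$ as in line 5,*

$$S(\lambda)=\Psi(\lambda)+\sum_{j\notin J}t_j(\mu)\qquad\text{for all }\lambda\in(g^-,g).\tag{4}$$

All three claims follow by writing down the interval of prices on which $t_j$ takes a given value. By (4), line 6 solves $S(\lambda)=D$, and the intermediate value theorem supplies a solution. Appendix A gives the details.

### 3.2 Implementation

The following formula is not needed for correctness. It shows that the levels can be evaluated without an inner optimization.

Consider (1) with $\phi$ symmetric and differentiable, and put $\psi(w)=(\phi')^{-1}(\max\{w,0\})$. As in Quattoni et al. (2009), we sort each group and form prefix sums. Relabel group $j$ so that $v_1\ge\dots\ge v_n$ and $i_j=1$. Set $v_{n+1}=0$ and $W_r=\sum_{i\le r}\phi'(|z_i|)$.

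On $(v_{r+1},v_r)$ the slope of $\Phi_j$ is $r\phi'(t)-W_r$. The level $t_j(\lambda)$ is the length of the part of $(0,m_j)$ where the slope is below $-\lambda$. Summing over these intervals gives

$$t_j(\lambda)=\sum_{r=1}^n\max\Big\{\min\Big\{v_r,\ \psi\Big(\frac{W_r-\lambda}{r}\Big)\Big\}-v_{r+1},\ 0\Big\}.\tag{5}$$

The same slopes give the $O(d)$ elements of $\mathcal G$, and (5) evaluates $S$ in $O(d)$ operations. Since $S$ is monotone, line 3 can use binary search. Everything except the scalar equation thus takes $O(d\log d)$ operations, counting evaluations of $\phi'$ and $\psi$ at unit cost.

### 3.3 Application to Resource Allocation

Theorem D.1 of the source concerns the problem

$$\min\Big\{\sum_if_i(x_i):\ \sum_ix_i\le D,\ \ 0\le x_i\le c_i\Big\}.$$

Each $f_i$ is strictly convex, has a minimizer $z_i\ge0$, and has finitely many kinks. Take singleton groups, $l=0$ and $u=c$, and include the kinks of $f_j$ in $C_j$. Then $\Phi_j=f_j$, and Algorithm 1 becomes the source's Algorithm 3, corrected as in Appendix B. That theorem is therefore a special case of Proposition 3.1.

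## 4 COMPARISON OF PROOFS

Table 1 shows what replaces each part of the original argument.

*Table 1: Steps in the source's Appendices D and E, and their counterparts here.*

| Source | This paper |
|---|---|
| Existence of a minimizer by compactness | Not needed, since a minimizer is exhibited |
| Three-case exchange lemma for its coordinates | Not needed |
| Tightening of the feasible set, then reduction to $k$ variables | Inequality (6) |
| Nonsmooth KKT system with $2k+1$ multipliers | The chain (7), with one multiplier |
| Bracketing of the multiplier, analysis of flat parts of $\nabla\Phi_j^*$ by conjugacy, and separate treatment of both bounds | Equivalence (8) |

Condat's proof for the Euclidean case without a box uses two features that a box destroys. The first is that a positive level determines its price. With a box, a level can rest at a kink over a whole interval of prices. The second is that every coordinate changed by the projection sits at its group's level, which gives equality in Hölder's inequality. With a box, a coordinate can be stopped below that level.

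Equivalence (8) and inequality (6) cover these two situations without extra cases. Even in the Euclidean case, Lemma 3.2 dispenses with the variational characterization, Hölder's inequality, and the distinction between zero and nonzero groups.

## 5 CONCLUSION

The exact Bregman projection onto the clipped $\ell_{\infty,1}$ ball follows from Everett's argument and elementary facts about convex functions of one variable. Kinks, zero groups and saturated groups all fall under one description. As in the source, exactness assumes that the final scalar equation is solved exactly. We have not analyzed rounding errors.

## A OMITTED PROOFS

*Proof of Lemma 3.2.* Write $x=x(\lambda)$ and $t_j=t_j(\lambda)$. The point $x$ lies in the box and has group maxima $t_j$, so $x\in\mathcal C$. By (2), $F(x)=\sum_j\Phi_j(t_j)$.

Take any $y\in\mathcal C$, and put $M_j=\max_{i\in I_j}|y_i|$ and $s_j=\min\{M_j,m_j\}$. Then $\sum_js_j\le D$. For $i\in I_j$ we have $\sigma_iy_i\le\min\{c_i,M_j\}$. On a half-line $(-\infty,b]$, the function $f_i$ is smallest at $\min\{|z_i|,b\}$. Hence

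$$f_i(\sigma_iy_i)\ \ge\ f_i(\min\{|z_i|,c_i,M_j\})=f_i(\min\{v_i,s_j\}).\tag{6}$$

Summing over $i$, and using (2) and then (3), we obtain

$$F(y)\ \ge\ \sum_j\Phi_j(s_j)\ \ge\ \sum_j\big(\Phi_j(t_j)+\lambda(t_j-s_j)\big)\ \ge\ F(x)+\lambda\big(S(\lambda)-D\big)=F(x).\tag{7}$$

This proves the lemma. □

*Proof of Lemma 3.3.* Fix $j$ and $s\in[0,m_j]$. By (3) and the one-sided derivative test, for $\lambda\ge0$,

$$t_j(\lambda)=s\iff a_j(s)\le\lambda\le b_j(s).\tag{8}$$

Here $a_j(s)=-\Phi'_{j,+}(s)$ and $b_j(s)=-\Phi'_{j,-}(s)$, except that $a_j(m_j)=0$ and $b_j(0)=\infty$.

Since $\Phi_j$ is convex on $\mathbb R$ and decreasing on $[0,m_j]$, the number $a_j(s)$ is finite and $0\le a_j(s)\le b_j(s)$. So the monotone function $t_j$ takes every value in $[0,m_j]$. It therefore has no jumps, and $S$ is continuous.

For $s\in C_j\cap[0,m_j]$, both $a_j(s)$ and $b_j(s)$ lie in $\mathcal G\cup\{\infty\}$. Taking $s=0$ in (8) gives $t_j(\max\mathcal G)=0$. Also, for each such $s$, the equality $t_j(\lambda)=s$ holds either everywhere or nowhere on $(g^-,g)$, because this interval contains no point of $\mathcal G$.

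If $j\notin J$, the equality holds everywhere with $s=t_j(\mu)$. If $j\in J$, then $t_j$ avoids $C_j$ on the interval. In particular it avoids $0$ and $m_j$, so it equals $p_j$ there. Summing over $j$ gives (4). □

*Proof of Proposition 3.1.* Since $S(\max\mathcal G)=0$, line 3 finds some $g$. If line 4 returns, Lemma 3.2 applies with $\lambda=g$. Otherwise $S(g^-)>D>S(g)$, so by continuity $S(\lambda)=D$ has a solution in $(g^-,g)$. By (4), this is the equation of line 6, and Lemma 3.2 applies to each of its solutions in that interval. The minimizer is unique because $F$ is strictly convex and $\mathcal C$ is convex.

For the last assertion, suppose line 6 is reached. Then $J\ne\emptyset$, since $S$ is not constant on $(g^-,g)$. For $j\in J$ and $\lambda$ in this interval, $\Phi_j$ is differentiable at $p_j(\lambda)\notin C_j$, so $\Phi_j'(p_j(\lambda))=-\lambda$. Thus $p_j$ is injective there. It follows that $\Psi$, which is nonincreasing on $\mathbb R$, is strictly decreasing near the solution. So there is no other solution. □

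## B CORRECTIONS TO THE PSEUDOCODE

The source's Algorithm 1 classifies groups by three sets: $A$ (not at any $v_i$), $L$ (at zero) and $U$ (at the cap). It then inverts $\Psi=\sum_{j\in A\setminus U\setminus L}p_j$. Read literally, this step can be undefined, so some correction is unavoidable.

We make three corrections. The examples use $d=k=1$, $\phi(t)=t^2/2$ and $l=u=c$. Then $p_1(\lambda)=z-\lambda$, and the printed list of breakpoints is $\{0,z\}$.

1. **Groups are classified inside the interval.** The printed sets are evaluated at the endpoint $g$. For $(z,c,D)=(2,3,1)$ this gives $g=2$, $L=\{1\}$ and $\Psi\equiv0$, and the algorithm asks for $\Psi^{-1}(1)$. Our set $J$ is $A\setminus U\setminus L$ evaluated at $\mu$.

2. **Both $0$ and $m_j$ belong to $C_j$.** The printed Algorithm 1 omits the value $v_{i_j}$, and the printed Algorithm 3 omits $0$. For $(z,c,D)=(4,1,\tfrac12)$, the level leaves its cap at $\lambda=3$, which is missing from $\{0,4\}$. Even classification at the midpoint then gives $\Psi\equiv0$.

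3. **The search stops when no equation remains.** For $(z,c,D)=(2,3,3)$ the budget is slack, yet the printed algorithm again asks for $\Psi^{-1}(1)$ with $\Psi\equiv0$. Line 4 handles this case and the exact match $S(g)=D$.

The first two corrections and the exact-match test agree with the procedure that the source analyzes in its proof of Theorem D.1.

The remaining differences are minor. We read $c_j$ as $c_{i_j}$, and we read $g$ as $-g$ in the definition of $A$. Each group outside $J$ is subtracted from the budget exactly once. Negative breakpoints are discarded, since only prices $\lambda\ge0$ are relevant.
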